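# How Many Weighted Sums Does a Soft Winner-Take-All Gate with Linear Readout Need?

Claude

*Autonomous unpublished manuscript*

**A single soft winner-take-all gate applied to $n$ positive weighted sums is a universal approximator, even if only one of its $n$ outputs is used (Maass, 2000). We determine how far $n$ can be reduced when a linear unit with real weights reads several outputs. The task is to approximate Hölder functions of smoothness $s$ in a fixed number $m\ge2$ of variables, with uniform error $\varepsilon$. If all outputs may be read, then $\varepsilon^{-\max(m/s,\,1/2)}$ sums are necessary and sufficient in the worst case, up to logarithmic factors. In contrast, layered threshold circuits with a linear output need $\Omega(1/\varepsilon)$ gates.**

**We also find the exact exponent for every fixed number $q$ of outputs, under the assumption that these outputs stay in the linear range of the gate. For $(m+1)/2<s\le m$, each additional output lowers the exponent. For $s>m$ and $q\geq 2$, the exponent depends on the arithmetic of the readout weights. Weights built from $2^{1/q}$ attain the optimum, and weights whose ratios are signed powers of two do not.**

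## 1 Introduction

The soft winner-take-all gate of Maass (2000) reports the ranks of its inputs. For natural numbers $k\le n/2$ and inputs $S_1,\dots,S_n$, its outputs are

$$r_i=\operatorname{clip}\Big(\frac{R_i-n/2}{k}\Big),\qquad R_i=|\{j: S_i\ge S_j\}|,$$

where $\operatorname{clip}(u)=\min(1,\max(0,u))$. Theorem 3 of that article shows that the single output $r_n$ can approximate any continuous function from a compact set to $[0,1]$, if the $S_j$ are suitable weighted sums with nonnegative weights. Its theorem 1 shows that hard winner-take-all on real inputs costs $\binom n2+n$ threshold gates, because all pairs of inputs have to be compared. The universal approximator does not exploit this quadratic power, since $r_n$ depends on just $n-1$ comparisons. We ask what the remaining comparisons are worth for approximation.

Fix $m\ge2$ and $s>0$, and let $D=[-1,1]^m$. A *circuit with $n$ sums* consists of affine functions $S_1,\dots,S_n$ of $z\in D$ with nonnegative weights and real biases, one soft winner-take-all gate, and a readout

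$$F(z)=c_0+\sum_{i=1}^n c_i r_i(z),\qquad c_i\in\mathbb R .$$

The circuit *reads* output $i$ if $c_i\ne0$. It is *unsaturated* if $n/2\le R_i\le n/2+k$ holds throughout $D$ for every output that it reads.

Let $\mathcal H^s$ consist of the functions on $\mathbb R^m$ whose partial derivatives up to order $\lceil s\rceil-1$ are bounded by 1, and whose derivatives of that top order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant 1. Let $n_{\rm all}(\varepsilon)$ be the least $n$ such that every $h\in\mathcal H^s$ is approximated within $\varepsilon$, everywhere on $D$, by a circuit with at most $n$ sums. Define $n_q(\varepsilon)$ in the same way for unsaturated circuits that read at most $q$ outputs. All parameters of the circuit may depend on $h$ and $\varepsilon$. Throughout, we write

$$\alpha=\frac{m-1}2,\qquad \beta=s-\frac{m+1}2,\qquad \lambda=\frac\beta\alpha .$$

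We prove that both quantities have the form $\varepsilon^{-\kappa+o(1)}$, with the following exponents $\kappa$.

| Outputs read | $s\le\frac{m+1}2$ | $\frac{m+1}2<s\le m$ | $s\ge m$ |
|---|---|---|---|
| $q$ (fixed, unsaturated) | $\frac ms$ | $1+\frac{\alpha}{s(1+\lambda+\dots+\lambda^{q-1})}$ | $1+\frac\alpha s\max\big(0,1-\frac{q-1}q\lambda\big)$ |
| all | $\frac ms$ | $\frac ms$ | $\max\big(\frac ms,\frac12\big)$ |

A single rank counts the votes of a layer of threshold gates. It is thus a parallel perceptron in the sense of Auer, Burgsteiner, and Maass (2008). The closest quantitative results that we know concern one hidden layer of threshold gates with freely chosen real output weights. For these networks the exponent $m/s$ is known in the range $s\le(m+1)/2$. Petrushev (1998) treats mean square error, and Yang and Zhou (2023) and Mao, Siegel, and Xu (2024) treat uniform error. The first column of the table is therefore to be expected, and our contribution lies in the other two. Siegel and Xu (2022) obtain higher rates for very smooth targets. No layered threshold circuit can have an exponent below 1, however, as observed by Kong, Chen, Langer, and Schmidt-Hieber (2025).

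Counting parameters or discontinuities gives only the lower bound $\max(m/s,1)$ in the first row. The excess over this value is a kind of discrepancy bound. Classical bounds for halfspaces (Alexander, 1990) use all directions. After dualization, our problem involves signed weights and only a cone of directions. Restricted directions already cause difficulties for positive point sets (Bilyk & Mastrianni, 2022), and here the weights may also nearly cancel. We handle both difficulties by an induction on scales.

Section 2 treats the readout of all outputs. Section 3 states the result for $q$ outputs and constructs the circuits. Sections 4 and 5 prove the matching lower bound. We write $A\lesssim B$ for $A=O(B)$, with constants that may depend on $m,s,q$.

## 2 Nearly Optimal Circuits That Read All Outputs

**Theorem 1.** *For fixed $m\ge2$ and $s>0$, and all sufficiently small $\varepsilon$,*

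$$\max\Big(\varepsilon^{-1/2},\frac{\varepsilon^{-m/s}}{\log(1/\varepsilon)}\Big)\ \lesssim\ n_{\rm all}(\varepsilon)\ \lesssim\ \varepsilon^{-\max(m/s,\,1/2)}\log^{3/2}(1/\varepsilon).$$

*The upper bound is attained by unsaturated circuits. The lower bound remains valid if $\operatorname{clip}$ is replaced by any fixed function.*

**Remark 1.** A layered threshold circuit with a linear output and $n$ gates on its first layer has at most $n$ jumps along a line. It therefore needs $n\gtrsim1/\varepsilon$ for a fixed nonconstant linear target. For $s\ge2m$, theorem 1 thus gives a nearly quadratic saving on the whole class $\mathcal H^s$.

We prepare the proof with three lemmas, which are used again in section 3. The first shows that one gate can do the work of many. Its last step is the device by which Maass (2000) removes negative weights.

**Lemma 1.** *Let $n$ affine functions, with coefficients of either sign, be divided into groups. Every affine function of their ranks within their own groups is computed on $D$ by an unsaturated circuit with $2n$ sums. This circuit reads one output for each rank that occurs.*

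**Proof.** Add a different constant to each group, so that the groups take their values on $D$ in disjoint intervals. Add $n$ constant sums below all these intervals, and set $k=n$. Each original function now has rank between $n+1$ and $2n$, and this rank differs by a constant from its rank within its group. Finally, add the same large multiple of $z_1+\dots+z_m$ to all sums. ∎

**Remark 2.** Negating all members of a group reverses their ranks, except on finitely many hyperplanes. If one tolerates this null set, then all our constructions work with nonnegative readout weights and at most twice as many sums.

**Lemma 2.** *Let $h\in\mathcal H^s$. There are disjoint finite sets $\mathcal I_0,\mathcal I_1,\dots$ and, for each $i\in\mathcal I_j$, a unit vector $\theta_i$, a number $a_i\ge0$, and a smooth function $f_i$ supported in an interval $\Delta_i$ of length $2^{1-j}$, with the following properties.*

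(a) *For every $J$, we have $\big|h(z)-\sum_{j\le J}\sum_{i\in\mathcal I_j}f_i(\theta_i\cdot z)\big|\lesssim2^{-sJ}$ on $D$.*

(b) *We have $|f_i'|\le a_i2^j$, $|f_i''|\le a_i4^j$, $|\mathcal I_j|\lesssim2^{mj}$, and $\sum_{i\in\mathcal I_j}a_i\lesssim2^{-\beta j}$.*

(c) *A set of diameter at most $2^{-j}$ meets $O(2^{2\alpha j})$ of the strips $\{z:\theta_i\cdot z\in\Delta_i\}$, $i\in\mathcal I_j$.*

**Proof.** Let $B$ be the ball of radius $8\sqrt m$ about the origin. By Jackson's theorem, $h=\sum_jh_j$ on $B$, where $h_j$ is a polynomial of degree at most $d=2^j$ and $|h_j|\lesssim2^{-sj}$ on $B$.

We use the following expansion of Petrushev (1998). There are univariate polynomials $U_l$ of degree $l$ such that, for each unit vector $\theta$, the functions $U_l(\theta\cdot z)$ are orthonormal in $L^2(B)$. There are also constants $0<b_l\lesssim(l+1)^{m-1}$ such that every polynomial $P$ of degree at most $d$ satisfies

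$$P(z)=\sum_{l\le d}b_l\int_{S^{m-1}}A_l(\theta)U_l(\theta\cdot z)\,d\theta,\qquad \|P\|_{L^2(B)}^2=\sum_{l\le d}b_l\int_{S^{m-1}}A_l^2\,d\theta,$$

where $A_l(\theta)=\int_BP(z)U_l(\theta\cdot z)\,dz$.

Take $P=h_j$. Both integrands are polynomials in $\theta$ of degree at most $2d$. By Carathéodory's theorem, all such polynomials are integrated exactly by a rule with $O(d^{m-1})$ nodes $\theta$ and positive weights $w_\theta$. Hence $h_j=\sum_\theta p_\theta(\theta\cdot z)$ with $p_\theta=w_\theta\sum_lb_lA_l(\theta)U_l$. The Cauchy–Schwarz inequality gives

$$\sum_\theta\|p_\theta\|_{L^2[-6\sqrt m,\,6\sqrt m]}\lesssim\sum_\theta w_\theta\Big(\sum_lb_l^2A_l(\theta)^2\Big)^{1/2}\lesssim d^{\alpha-s}.$$

Split each $p_\theta$ by a smooth partition of unity subordinate to the intervals $\Delta=[(l-1)/d,(l+1)/d]$, and keep the pieces whose intervals meet $[-\sqrt m,\sqrt m]$. These pieces are the $f_i$, and we may take $a_i\lesssim\sum_{l\le2}d^{-l}\sup_{\Delta_i}|p_\theta^{(l)}|$.

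Now $\sup_\Delta|p|\le|\Delta|^{-1}\int_\Delta|p|+\int_\Delta|p'|$. Moreover, Bernstein's inequality bounds the $L^2$ norm of $p_\theta^{(l)}$ on $[-3\sqrt m,3\sqrt m]$, for $l\le3$, by $O(d^l)$ times the norm displayed above. Therefore $\sum_ia_i\lesssim d^{1+\alpha-s}=2^{-\beta j}$. The other assertions follow from the construction. ∎

Given $\varepsilon$, choose $J$ with $2^J\asymp\varepsilon^{-1/s}$ so that the error in (a) is at most $\varepsilon/2$. Put $\varepsilon'=\varepsilon/(C_0\log(1/\varepsilon))$, where $C_0$ is a sufficiently large constant. We will round the functions $f_i$ independently, as is customary in discrepancy theory (Beck & Chen, 1987). At level $j$ we use a step size

$$0<\delta_j\le\varepsilon'2^{-\alpha j}.\tag{2.1}$$

**Lemma 3.** *Assume equation 2.1. For $i\in\mathcal I_j$ and $j\le J$, let $\tilde f_i$ be independent random step functions that vanish outside $\Delta_i$. Suppose that $\mathbb E\tilde f_i=f_i$, that $|\tilde f_i-f_i|\lesssim\delta_j$, and that the expected oscillation of $\tilde f_i$ on any interval of length $\zeta$ is $O(a_i2^j\zeta)$. Then, with probability at least $3/4$, the function $\sum_i\tilde f_i(\theta_i\cdot z)$ is within $\varepsilon$ of $h$ everywhere on $D$.*

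**Proof.** Cover $D$ by $O(\zeta^{-m})$ cubes of diameter $\zeta=\varepsilon^C$. Take $C$ so large that $\zeta\le2^{-J}$ and $\zeta\sum_{j\le J}2^{(1-\beta)j}=o(\varepsilon)$.

Fix one cube, and let $Y_i$ be the supremum of $(\tilde f_i-f_i)(\theta_i\cdot z)$ on it. Then $\sum_i\mathbb EY_i=o(\varepsilon)$. By (c), at level $j$ all but $O(2^{2\alpha j})$ of the $Y_i$ vanish identically, and the others are $O(\delta_j)$. Hoeffding's inequality yields

$$\Pr\Big[\sum_iY_i>\varepsilon/2\Big]\le\exp\Big(-\Omega\Big(\frac{\varepsilon^2}{(J+1)\varepsilon'^2}\Big)\Big)=\varepsilon^{\Omega(C_0^2)}.$$

The infimum is treated in the same way. A union bound over the cubes completes the proof. ∎

The simplest rounding is dithering (Roberts, 1962). For a compactly supported Lipschitz function $f$, let

$$[f]_\delta=\delta\lfloor f/\delta+U\rfloor,\qquad U\text{ uniform on }(0,1).$$

This function has mean $f$, differs from $f$ by at most $\delta$, and vanishes where $f$ does. By the coarea formula, the expected number of points in an interval at which $f/\delta+U$ is an integer equals the variation of $f$ on that interval, divided by $\delta$. Almost surely none of these points is a local extremum, because $f$ has only countably many local extreme values. Thus, almost surely and for all $z$,

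$$[f]_\delta(\theta\cdot z)=\text{const}+\delta\sum_l\mathbf 1[\ell_l(z)\ge0]\tag{2.2}$$

with affine functions $\ell_l$ whose expected number is $\int|f'|/\delta$. Up to a constant, the sum in equation 2.2 is the rank of $0$ in the group $\{0,-\ell_1,-\ell_2,\dots\}$.

**Proof of Theorem 1.** For the upper bound, let $\delta_j=\varepsilon'2^{-\alpha j}$. Fix $i\in\mathcal I_j$ and put $u=1+\lfloor\sqrt{a_i/\delta_j}\rfloor$. Divide $\Delta_i$ by points $t_0<\dots<t_u$ into intervals of equal length $w$. Let $g$ be the piecewise linear interpolant of $f_i$ at these points.

We produce $u^2$ steps from $2u$ sums by letting $u$ parallel functions pass a common set of $u$ marks. With $t=\theta_i\cdot z$ and $U'$ uniform on $(0,1)$, form the group

$$T_l=\frac{t-t_l}{w}\quad(0\le l<u),\qquad M_b=\frac{b+U'}u\quad(0\le b<u).$$

The $T_l$ never change their mutual order. Hence

$$\tilde g(t)=\sum_{l<u}\frac{f_i(t_{l+1})-f_i(t_l)}u\,\big|\{b:M_b\le T_l\}\big|$$

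is an affine function of the ranks in this group. The count in this formula has mean $u\operatorname{clip}(T_l)$ and differs from its mean by at most 1. It equals its mean unless $0<T_l<1$, which holds for at most one $l$. Consequently

$$\mathbb E\tilde g=g,\qquad|\tilde g-g|\lesssim a_i/u^2\le\delta_j.$$

On every interval, the expected variation of $\tilde g$ equals the variation of $g$.

The remainder $f_i-g$ has derivative $O(a_i2^j/u)$, so its total variation is $O(a_i/u)=O(u\delta_j)$. Thus $[f_i-g]_{\delta_j}$ requires a further group of expected size $O(u)$. The functions $\tilde f_i=\tilde g+[f_i-g]_{\delta_j}$ satisfy the hypotheses of lemma 3. By (b) and the Cauchy–Schwarz inequality, the expected total size of all groups is

$$\lesssim\sum_{j\le J}\Big(2^{mj}+\big(2^{mj}2^{-\beta j}/\delta_j\big)^{1/2}\Big)\lesssim2^{mJ}+\varepsilon'^{-1/2}\sum_{j\le J}2^{(m-s/2)j}.$$

Markov's inequality and lemmas 1 and 3 give the upper bound.

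For the lower bound, note first that the ranks change at no more than $\binom n2$ points of a line. A target that is linear and nonconstant on $D$ therefore forces $n^2\gtrsim1/\varepsilon$.

Next, place $T\asymp\varepsilon^{-m/s}$ disjoint bumps of height $2\varepsilon$ in $D$, such that all their signed sums belong to $\mathcal H^s$. The circuits must realize all $2^T$ sign patterns at the centers of the bumps. Recall that $L$ linear forms in $d$ variables have at most $(2L+1)^d$ sign patterns. Apply this first to the comparisons among the sums at the $T$ centers. Then apply it to the readout, for each fixed pattern of ranks and each $k$. We obtain

$$2^T\le n\,(Tn^2+1)^{(m+1)n}(2T+1)^{n+1}$$

for circuits with exactly $n$ sums, and allowing fewer sums costs another factor $n$. Hence $n\gtrsim T/\log T$. Neither argument uses the form of $\operatorname{clip}$. ∎

## 3 The Exact Exponent for a Fixed Number of Unsaturated Outputs

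For $\lambda>0$, define

$$e_q(\lambda)=\begin{cases}(1+\lambda+\dots+\lambda^{q-1})^{-1},&\lambda\le1,\\ \max\big(0,\,1-\frac{q-1}q\lambda\big),&\lambda\ge1.\end{cases}$$

Both expressions equal $1/q$ at $\lambda=1$, that is, at $s=m$.

**Theorem 2.** *Fix $m\ge2$, $s>0$, and $q\ge1$. For unsaturated circuits that read at most $q$ outputs, $n_q(\varepsilon)=\varepsilon^{-\kappa_q+o(1)}$ as $\varepsilon\to0$, where*

$$\kappa_q=\frac ms\quad\text{if }s\le\frac{m+1}2,\qquad\kappa_q=1+\frac\alpha s\,e_q(\lambda)\quad\text{if }s>\frac{m+1}2.$$

**Remark 3.** For $(m+1)/2<s\le m$, the exponents decrease strictly with $q$ and tend to $m/s$. For $q\ge2$ and $s>m$, they equal 1 exactly when $s\ge m+\frac{m-1}{2(q-1)}$. For example, $m=s=3$ gives $\kappa_q=1+1/(3q)$. For $m=3$ and $s=6$, the exponent is $7/6$ with one output, $1$ with two, and $1/2$ with all.

**Corollary 1.** *Let $s>(m+1)/2$, and restrict the circuits of theorem 2 so that the ratios of the nonzero weights among $c_1,\dots,c_n$ are signed integer powers of two. Then the optimal exponent is $1+\frac\alpha s(1+\lambda+\dots+\lambda^{q-1})^{-1}$. It exceeds $\kappa_q$ whenever $s>m$ and $q\ge2$.*

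**Proof of the Upper Bound in Theorem 2.** We choose weights $c\in\mathbb R^q$. For each level $j\le J$ we also choose a vector $v^j$ of nonnegative integers such that $\delta_j=c\cdot v^j$ satisfies equation 2.1. We then take $\tilde f_i=[f_i]_{\delta_j}$.

Form $q$ groups, each containing the function $0$. For each halfspace $\{\ell\ge0\}$ that occurs in equation 2.2 at level $j$, put $v_l^j$ copies of $-\ell$ into group $l$. Read the rank of $0$ in group $l$ with weight $c_l$. Up to a constant, the result is $\sum_i\tilde f_i(\theta_i\cdot z)$. Lemmas 1–3 and Markov's inequality give

$$n_q(\varepsilon)\lesssim1+\sum_{j\le J}\frac{|v^j|\,2^{-\beta j}}{\delta_j}.\tag{3.1}$$

Put $X=2^{\alpha J}\asymp\varepsilon^{-\alpha/s}$. In each of the following cases, the right-hand side will be $O(\varepsilon^{-\kappa_q}\log^2(1/\varepsilon))$.

*Case 1: $\beta\le0$.* Use the single weight $\delta_j=\varepsilon'/X$ at all levels. Each term in equation 3.1 is at most $2^{(m-s)J}/\varepsilon'$.

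*Case 2: $\beta>0$, and $\lambda\le1$ or $q=1$.* Let $e=(1+\lambda+\dots+\lambda^{q-1})^{-1}$. Set $t_0=0$ and $t_l=e+\lambda t_{l-1}$, so that $t_q=1$. Take $c_l=\varepsilon'X^{-t_l}$, and use $\delta_j=c_l$ when $X^{t_{l-1}}\le2^{\alpha j}\le X^{t_l}$. Each term is at most $X^{t_l-\lambda t_{l-1}}/\varepsilon'=X^e/\varepsilon'$.

*Case 3: $\lambda>1$ and $q\ge2$.* Here we obtain small steps by cancellation among the weights. Let $\omega=(-1,2^{1/q},\dots,2^{(q-1)/q})$. We claim that for every $0<y\le1$ there is a vector $v$ of nonnegative integers with

$$y/2\le\omega\cdot v\le y,\qquad|v|\lesssim y^{-1/(q-1)}.\tag{3.2}$$

This follows by a classical transference argument (see Cassels, 1957). For a nonzero integer vector $v$, the algebraic integer $\omega\cdot v$ has norm at least 1 in absolute value. Hence $|\omega\cdot v|\gtrsim|v|^{1-q}$. For $0<y'\le1/2$ and $M=y'^{-1/(q-1)}$, the lattice

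$$\{(\omega\cdot v/y',\,v_2/M,\dots,v_q/M):v\in\mathbb Z^q\}$$

has determinant 1, and the preceding estimate bounds the length of its shortest vector away from zero. By Minkowski's second theorem its covering radius is $O(1)$. It therefore meets $[A,2A]^q$ for some constant $A\ge1$. The corresponding vector has $v_1\ge AM-2Ay'\ge0$. Taking $y'=y/(2A)$ proves equation 3.2.

Now let $e=e_q(\lambda)$ and $c=\varepsilon'X^{-e}\omega$. Write $2^{\alpha j}=X^t$ with $0\le t\le1$, and obtain $v^j$ from equation 3.2 with $y=\min(1,X^{e-t})$. Then equation 2.1 holds, and the $j$th term in equation 3.1 is

$$\lesssim\frac{X^e}{\varepsilon'}\,y^{-q/(q-1)}X^{-\lambda t}\le\frac{X^e}{\varepsilon'}.$$

The last inequality holds because $t\big(1-\frac{q-1}q\lambda\big)\le e$. ∎

## 4 An Oscillating Target Forces Small Sums of Weights

In the preceding construction, an oscillation of frequency $N$ and amplitude $A$ is assembled from steps of size about $\varepsilon N^{-\alpha}$, whose heights add up to about $AN^{\alpha+1}$. We now show that the weights of every approximating network must be able to supply such steps at a comparable cost. Write $z=(x,t)$ with $x\in\mathbb R^{m-1}$.

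**Theorem 3.** *Fix $m\geq 2$, $0<\gamma<1/2$, and $B\ge1$, and let $N$ be sufficiently large. Let $F=w_0+\sum_{j=1}^nw_j\mathbf 1_{H_j}$, where the $H_j$ are halfspaces and $n\le N^B$. Assume that $0<N^\gamma\varepsilon\le A\le N^B\varepsilon$, and that*

$$\big|F(x,t)-A\cos\big(N(t-|x|^2/2)\big)\big|\le\varepsilon\quad\text{almost everywhere on }D.$$

*Then some signed sum $w=\sum_{j\in I}\pm w_j$, with $I\subseteq\{1,\dots,n\}$, satisfies*

$$AN^{\alpha+1-\gamma}\,\frac{|I|}n<|w|<\varepsilon N^{\gamma-\alpha}.$$

**Proof.** Suppose that there is no such sum. We represent $F$ by a signed measure on the space of hyperplanes. We then show that this measure is small against smooth test functions on most small cubes, which contradicts the presence of the oscillation. The parameters are

$$K=N^{\gamma/(4m)},\qquad J=\lceil4mB/\gamma\rceil,\qquad\Lambda=K^{1/(5J)},\qquad r_0=N^{-B},$$

and a large integer $d$ that does not depend on $N$. In this proof, implied constants may depend on $m,\gamma,B,d$.

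The symbol $\mathrm{neg}$ denotes any quantity $O(N^C\Lambda^{-d})$ with $C$ independent of $d$. Only boundedly many exponents $C$ occur, so we can choose $d$ such that all these quantities tend to zero. A function is *$r$-smooth* if its derivatives of order $i$ are $O(r^{-i})$ for $0\le i\le d$. There are six steps.

**Step 1. The dual measure.** Rescale the values of $F$ so that $\varepsilon=N^{\alpha-\gamma}$. Then $\varepsilon\ge1$ and $AN^{-\alpha}\ge1$.

Absorb into $w_0$ all terms whose hyperplanes miss the interior of $D$. Across each remaining hyperplane, the total jump of $F$ is at most $2\varepsilon$. Hence $|F|\le N^{O(1)}$ almost everywhere on $\mathbb R^m$. Write $\bar x=(x,1)$. After changing the signs of some $w_j$, we have almost everywhere

$$F(x,t)=F_0(x)+\sum_jw_j\mathbf 1[p_j\cdot\bar x\le t],$$

where $F_0$ collects the terms that do not depend on $t$. Define

$$\mu=\sum_jw_j\delta_{p_j},\qquad\nu=\frac{AN^{\alpha+1-\gamma}}n\sum_j\delta_{p_j}.$$

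Then $\|\mu\|\le2\varepsilon n$ and $\|\nu\|\le AN^{\alpha+1-\gamma}$. Our supposition implies that every set $W\subseteq\mathbb R^m$ satisfies

$$|\mu(W)|\ge1\quad\text{or}\quad|\mu(W)|\le\nu(W).\tag{4.1}$$

For a finite signed measure $\rho$, let $F_\rho(x,t)=\rho\{p:p\cdot\bar x\le t\}$. Away from $\tau=0$, its Fourier transform in $t$ is $\hat\rho(\tau\bar x)/(i\tau)$.

**Step 2. Locating the error in the dual space.** Let $X_0=[-\frac14,\frac14]^{m-1}$. Fix a smooth function $\omega(x)$ that equals 1 on $2X_0$ and is supported in $(-1,1)^{m-1}$. Fix a smooth even function $\zeta(\tau)$ that equals 1 for $\frac12\le|\tau|\le4$ and is supported in $\frac14\le|\tau|\le8$. Define a Schwartz function $\Psi_R$ by

$$\hat\Psi_R(\tau\bar x)=\omega(x)\zeta(\tau/R),$$

and put $\mu_R=\mu*\Psi_R$.

Let $T_R$ be the Fourier multiplier $i(\tau/R)|\tau/R|^{m-1}\zeta(\tau/R)$ in the variable $t$. The substitution $\xi=\tau\bar x$ has Jacobian $|\tau|^{m-1}$. Since $T_RF_0=0$, Fourier inversion gives $\mu_R=\mathcal B_RF$, where

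$$\mathcal B_RG(p)=(2\pi)^{1-m}R^m\int\omega(x)\,(T_RG)(x,p\cdot\bar x)\,dx.$$

For $G\in L^2(\mathbb R^m)$, the Fourier transform of $\mathcal B_RG$ at $\tau\bar x$ is $i\tau\,\omega(x)\zeta(\tau/R)\hat G(x,\tau)$, where $\hat G$ is the transform in $t$. Plancherel's theorem therefore yields

$$\sum_{R=N,2N,4N,\dots}R^{-m-1}\|\mathcal B_RG\|_2^2\lesssim\|G\|_2^2.\tag{4.2}$$

Let $\mathcal R=\{8N,16N,\dots\}$, and define the nonnegative measure

$$\sigma=\sum_{R\in\mathcal R}R^{-m-1}|\mu_R(p)|^2\,dp+r_0\sum_j\delta_{p_j}.$$

We claim that on $Y=\{p:\|p\|_1\le1/2\}$,

$$\sigma(Y)\lesssim\varepsilon^2.\tag{4.3}$$

To see this, write $F=A\cos(N(t-|x|^2/2))+G+G'$, where $G$ vanishes outside $D$ and $G'$ vanishes on $D$.

- For $R\in\mathcal R$, the operator $T_R$ annihilates the cosine.
- Equation 4.2 applies to $G$, and $\|G\|_2\lesssim\varepsilon$.
- If $p\in Y$ and $\omega(x)\ne0$, then $|p\cdot\bar x|\le1/2$, whereas $G'(x,\cdot)$ vanishes on $[-1,1]$. The kernel of $T_R$ decays rapidly, so $|\mathcal B_RG'|\lesssim N^{O(1)}R^{-d}$ on $Y$ for all $R\ge N$.
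- The atoms of $\sigma$ have total mass at most $1\le\varepsilon^2$.

This proves equation 4.3.

The measure $\sigma$ also controls localized pieces of $\mu$. Fix a Schwartz function $\psi$ on $\mathbb R$ whose Fourier transform is even, takes values in $[0,1]$, and equals 1 on $[-1,1]$. Let $P_R$ be convolution in $t$ with $R\psi(Rt)$. For $r_0/\Lambda\le r\le1/N$, let $R(r)$ be the element of $\mathcal R$ in $[\Lambda/r,2\Lambda/r)$. We claim that every $r$-smooth $\varphi$ supported in a cube of side $O(1)$ satisfies

$$\big\|(1-P_{R(r)})F_{\varphi\mu}\big\|_{L^2(X_0\times\mathbb R)}\lesssim\sigma(\operatorname{supp}\varphi)^{1/2}+\mathrm{neg}.\tag{4.4}$$

By Plancherel's theorem, the square of the left-hand side is

$$\lesssim\sum_{R\in\mathcal R,\ R\ge R(r)}R^{-m-1}\int_{\Gamma_R}|\widehat{\varphi\mu}|^2,\qquad\Gamma_R=\{\tau\bar x:x\in X_0,\ R\le|\tau|\le2R\}.$$

Since $\hat\Psi_R=1$ within distance $\Omega(R)$ of $\Gamma_R$, we have on $\Gamma_R$

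$$|\widehat{\varphi\mu}-\widehat{\varphi\mu_R}|\lesssim\|\mu\|\int_{|\xi|\gtrsim R}|\hat\varphi|\lesssim\|\mu\|\,r^{-m}(Rr)^{m-d}.$$

These differences contribute $\mathrm{neg}$ to equation 4.4. The remaining sum is $O(\sum_RR^{-m-1}\int|\varphi\mu_R|^2)$, which is $O(\sigma(\operatorname{supp}\varphi))$.

**Step 3. The inductive statement.** Let $Q(y,r)=y+[-r,r]^m$, and put

$$E(y,r)=\frac{\sigma(Q(y,2r))}r,\qquad V(y,r)=\nu(Q(y,2r)),\qquad M(y,r)=\sup_\varphi\Big|\int\varphi\,d\mu\Big|.$$

The supremum is over smooth $\varphi$ supported in $Q(y,r)$ whose derivatives of order $i$ are bounded by $r^{-i}$ for $0\le i\le d$. A partition of unity shows that every compactly supported $r$-smooth $\varphi$ satisfies

$$\Big|\int\varphi\,d\mu\Big|\lesssim\sum_{y'}M(y',r),\tag{4.5}$$

where $y'$ ranges over the points of $r\mathbb Z^m$ for which $\varphi$ is not identically zero on $Q(y',r)$.

For $0\le j\le J$, let $\vartheta_j=K^{-2m-4}\Lambda^{-5j}$ and $L_j=\Lambda^{2j}$. Note that $L_j\le K$. We prove by induction on $j$ that, for all $y$ and all $r\le\min(r_0K^j,1/N)$,

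$$E(y,r)\le\vartheta_j\quad\Longrightarrow\quad M(y,r)\le L_j\big(E(y,r)+V(y,r)\big)+\mathrm{neg}.\tag{4.6}$$

If $r\le r_0$ and $E(y,r)<1$, then $Q(y,2r)$ contains no atom, and so $M(y,r)=0$. This proves the case $j=0$, and it allows us to assume $r>r_0$ below.

Assume equation 4.6 for some $j<J$. In the next two steps, $r\le\min(r_0K^{j+1},1/N)$, and we abbreviate $E=E(y,r)$ and $V=V(y,r)$.

**Step 4. A weaker estimate at the new scales.** We show that

$$E\le\vartheta_j/\Lambda^2\quad\Longrightarrow\quad M(y,r)\lesssim K\sqrt E+L_jV+\mathrm{neg}.\tag{4.7}$$

Let $\varphi$ be a test function for $M(y,r)$, and put $R=R(r)$. By equation 4.4, there is an $x\in X_0$ for which $\Phi(t)=F_{\varphi\mu}(x,t)$ satisfies

$$\|(1-P_R)\Phi\|_2\lesssim\sqrt{rE}+\mathrm{neg}.$$

Let $g=(P_R\Phi)'$, which is a bounded function.

Set $r'=r/K$, and consider the cubes $Q(y',r')$ with $y'\in r'\mathbb Z^m$ that meet $Q(y,r)$. Their doubles lie in $Q(y,2r)$ and have bounded overlap. Thus

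$$\sum E(y',r')\lesssim KE,\qquad\sum V(y',r')\lesssim V.$$

Call such a cube bad if $E(y',r')>\vartheta_j$. There are $O(K/\Lambda^2)$ bad cubes. Hence there is a compactly supported $r'$-smooth function $\eta:\mathbb R\to[0,1]$ that equals 1 on their images under $p\mapsto p\cdot\bar x$, and whose support has length

$$|\operatorname{supp}\eta|\lesssim r/\Lambda^2\lesssim1/(R\Lambda).$$

For any $r'$-smooth function $f$ on $\mathbb R$, integration by parts gives

$$\int f\,d\Phi=\int f(1-\eta)\,d\Phi+\int f\eta g\,dt-\int(f\eta)'\,(1-P_R)\Phi\,dt.$$

The first term is the integral against $\mu$ of $\varphi(p)f(p\cdot\bar x)(1-\eta(p\cdot\bar x))$. This function is $r'$-smooth and vanishes on the bad cubes. By equations 4.5 and 4.6, the first term is $O(L_j(KE+V))+\mathrm{neg}$. The second term is $O(\|g\|_\infty/(R\Lambda))$. Since $\|(f\eta)'\|_2\lesssim\sqrt r/r'$, the third is $O(K\sqrt E)+\mathrm{neg}$. Using $L_j\sqrt E\le1$, we obtain

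$$\Big|\int f\,d\Phi\Big|\lesssim K\sqrt E+L_jV+\mathrm{neg}+\frac{\|g\|_\infty}{R\Lambda}.$$

First take $f(t)=\psi(R(t_0-t))$, which is $r'$-smooth because $Rr'\le1$. The left-hand side is then $|g(t_0)|/R$. After taking the supremum over $t_0$, we can absorb the last term into the left-hand side. (This absorption is familiar from uncertainty principles; see Donoho & Stark, 1989.) Hence

$$\|g\|_\infty/R\lesssim K\sqrt E+L_jV+\mathrm{neg}.$$

Now take $f=1$. Since $\int d\Phi=\int\varphi\,d\mu$, equation 4.7 follows.

**Step 5. Removing the square root.** Assume $E\le\vartheta_{j+1}=\vartheta_j/\Lambda^5$. If $V\ge K^{-m-1}$, then $K\sqrt E\le V$, and equation 4.7 already gives equation 4.6 for $j+1$. So assume $V<K^{-m-1}$. We will cut $\mu$ into boxes and apply equation 4.1 in each box.

Put $\ell=r/\Lambda$. Project the restriction of $\sigma$ to $Q(y,2r)$ onto a coordinate axis. The projection has mass $rE$. By the weak-type inequality for the Hardy–Littlewood maximal function, every interval of length $\ell$ contains a point whose $u$-neighborhood has projected mass $O(u\Lambda E)$ for all $u>0$.

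On each axis, cut at one such point in every second interval of length $\ell$. This covers $Q(y,r)$ by disjoint half-open boxes $W\subseteq Q(y,r+3\ell)$ whose sides lie between $\ell$ and $3\ell$. Each box satisfies

$$\sigma\{p\in Q(y,2r):\operatorname{dist}(p,\partial W)\le u\}\lesssim u\Lambda E\qquad\text{for all }u>0.\tag{4.8}$$

In particular, no atom in $W$ lies within $2r_0$ of $\partial W$, because each atom has $\sigma$-mass at least $r_0$.

Fix $W$. Let $\chi_u$ be a $u$-smooth function that vanishes outside $W$ and within distance $u$ of $\partial W$, and that equals 1 at the points of $W$ at distance at least $2u$ from $\partial W$. Set $u_i=2^{1-i}\ell$, and stop at the first $i_*\ge1$ with $u_{i_*}\le r_0$. Then $i_*\lesssim\log N$ and $\chi_{u_0}=0$. The functions $\varphi_i=\chi_{u_i}-\chi_{u_{i-1}}$ are $u_i$-smooth, and they are supported in $W$ within $4u_i$ of $\partial W$. Since $\mathbf 1_W\mu=\sum_{i=1}^{i_*}\varphi_i\mu$, we have

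$$F_{\mathbf 1_W\mu}=F_{\rm low}+F_{\rm high},\qquad F_{\rm low}=\sum_iP_{R(u_i)}F_{\varphi_i\mu},$$

and equation 4.4 gives

$$\|F_{\rm high}\|^2_{L^2(X_0\times\mathbb R)}\lesssim\sigma(W)\log^2N+\mathrm{neg}.\tag{4.9}$$

We claim that $|F_{\rm low}|\le1/2$ on $X_0\times\mathbb R$. Let $\Theta(v)=\int_{-\infty}^v\psi$. At a point $(x,t)$, the $i$th term of $F_{\rm low}$ is the integral against $\mu$ of

$$\varphi_i(p)\,\Theta\big(R(u_i)(t-p\cdot\bar x)\big).$$

This function is $u'$-smooth for $u'=u_i/\Lambda$, so equation 4.5 applies at scale $u'$. By equation 4.8 and bounded overlap, the cubes that occur satisfy

$$\sum E(y',u')\lesssim\Lambda^2E\le\vartheta_j/\Lambda^3,\qquad\sum V(y',u')\lesssim V.$$

In particular, each of them has $E(y',u')\le\vartheta_j/\Lambda^2$. There are two cases.

- If $u'\le r/K$, the induction hypothesis bounds the term by $O(L_j(\vartheta_j+V))+\mathrm{neg}$.
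- If $u'>r/K$, there are only $O(K^m)$ cubes. Equation 4.7 bounds the term by $O(K^{m+1}\sqrt{\vartheta_j}+L_jV)+\mathrm{neg}$.

Both bounds are $O(1/K)+\mathrm{neg}$. There are $O(\log N)$ terms, so the claim follows.

Each value of $F_{\mathbf 1_W\mu}$ is the $\mu$-measure of a subset of $W$. By equation 4.1, its modulus is at most $\nu(W)$ or at least 1. In the second case, $|F_{\rm high}|$ is at least half of this modulus. Hence in both cases

$$|F_{\mathbf 1_W\mu}|\le\nu(W)+4F_{\rm high}^2\qquad\text{on }X_0\times\mathbb R.\tag{4.10}$$

We use this inequality to bound the moments of $\mu$ on $W$. Let $y_W$ be the center of $W$, and put $\tilde p=(p-y_W)/\ell$. For $0\le i<d$, fix a smooth compactly supported function $f$ with $f(v)=v^i$ for $|v|\le2m$. For $x\in X_0$, integration by parts gives

$$\int_W(\tilde p\cdot\bar x)^i\,d\mu=-\frac1\ell\int f'\Big(\frac{t-y_W\cdot\bar x}\ell\Big)F_{\mathbf 1_W\mu}(x,t)\,dt.$$

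The left-hand side is a polynomial in $x$. Its coefficients are the moments of degree $i$ of $\mathbf 1_W\mu$ in the variable $\tilde p$, multiplied by multinomial coefficients. By equations 4.9 and 4.10, its norm in $L^1(X_0)$ is

$$\lesssim\nu(W)+\ell^{-1}\sigma(W)\log^2N+\mathrm{neg}.$$

All norms on polynomials of bounded degree are equivalent. Therefore every moment of degree less than $d$ obeys the same bound.

On $W$, a test function $\varphi$ for $M(y,r)$ differs by $O(\Lambda^{-d})$ from its Taylor polynomial in $\tilde p$ of degree $d-1$, whose coefficients are bounded. Thus $|\int_W\varphi\,d\mu|$ obeys this bound as well. Summing over the boxes yields

$$M(y,r)\lesssim V+\Lambda E\log^2N+\mathrm{neg}.$$

Since $L_{j+1}\ge\Lambda^2$, this completes the induction.

**Step 6. The contradiction.** Let $y=(a,b)$ range over $Y_0=Q(0,1/(8m))$. We evaluate $N^{-m}\mu_N(y)=N^{-m}\mathcal B_NF(y)$ by means of the decomposition of $F$ in step 2. The operator $T_N$ turns the cosine into a negative sine. By stationary phase, uniformly on $Y_0$,

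$$\int\omega(x)\sin\big(N(a\cdot x+b-|x|^2/2)\big)\,dx=\Big(\frac{2\pi}N\Big)^{\alpha}\Big(\sin\Big(N\big(b+\tfrac{|a|^2}2\big)-\frac{\pi\alpha}2\Big)+o(1)\Big).$$

By equation 4.2, the contribution of $G$ has $L^2$ norm $O(\varepsilon N^{-\alpha})=O(N^{-\gamma})$. The contribution of $G'$ is $\mathrm{neg}$. Since $AN^{-\alpha}\ge1$, it follows that on at least one third of $Y_0$,

$$N^{-m}|\mu_N(y)|\gtrsim AN^{-\alpha}.\tag{4.11}$$

On the other hand, $N^{-m}\mu_N(y)=\int\Psi_1(N(y-p))\,d\mu(p)$, and $\Psi_1$ is a Schwartz function. A partition of unity therefore gives

$$N^{-m}|\mu_N(y)|\lesssim\sum_{y'}M(y',1/N)+\mathrm{neg},$$

where $y'$ ranges over $N^{-1}\mathbb Z^m\cap Q(y,\Lambda/N)$. Average the corresponding sums of $E$ and $V$ over $y\in Y_0$. By equation 4.3 and Markov's inequality, some $y$ satisfies equation 4.11 together with

$$\sum_{y'}E(y',1/N)\lesssim\Lambda^mN^{1-m}\varepsilon^2=\Lambda^mN^{-2\gamma},$$

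$$\sum_{y'}V(y',1/N)\lesssim\Lambda^mN^{-m}\|\nu\|\le\Lambda^mN^{-\gamma}AN^{-\alpha}.$$

By our choice of $K$, the first sum is less than $\vartheta_J=K^{-2m-5}$. Also $r_0K^J\ge1$. Hence equation 4.6 with $j=J$ applies to every $y'$, and

$$N^{-m}|\mu_N(y)|\lesssim K\Lambda^mN^{-\gamma}AN^{-\alpha}+\mathrm{neg}=o(AN^{-\alpha}).$$

This contradicts equation 4.11. ∎

## 5 The Lower Bound for a Fixed Number of Unsaturated Outputs

Theorem 3 demands a small integer combination of the readout weights at every frequency. The next lemma limits how cheaply $q$ real numbers can meet all these demands together. Its proof uses heights of rational subspaces (Schmidt, 1967).

**Lemma 4.** *Let $\lambda>0$, $c\in\mathbb R^q$, and $Z>0$, and let $X\ge1$ be a power of two. Suppose that for each $T=1,2,4,\dots,X$ there is a nonzero $v_T\in\mathbb Z^q$ with*

$$\frac{|v_T|}{ZT^\lambda}\le|c\cdot v_T|\le\frac1T.\tag{5.1}$$

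*Then $Z\gtrsim X^{e_q(\lambda)}$, with a constant that depends only on $q$ and $\lambda$.*

**Proof.** The case $T=1$ shows that $Z\ge1$. For a nonzero rational subspace $W$, let $\det W$ be the covolume of $W\cap\mathbb Z^q$ in $W$, and let $\|c\|_W$ be the norm of the functional $v\mapsto c\cdot v$ on $W$. We have $\det W\ge1$, because its square is a positive integer. Put

$$H(W)=\det W\cdot\|c\|_W.$$

As $T$ increases, the spaces $\operatorname{span}\{v_{T'}:T'\ge T\}$ run through a chain $W_1\supsetneq\dots\supsetneq W_p$ with $p\le q$. Each inclusion has codimension one, and $W_p=\mathbb Rv_X$. Let $T_i$ be the last $T$ for which the span is $W_i$, and set $y_i=1/H(W_i)$. The space $W_{i+1}$ contains $v_{2T_i}$. Equation 5.1 therefore gives

$$y_1\le Z,\qquad y_p\ge X,\qquad y_{i+1}\le\frac1{\|c\|_{W_{i+1}}}\le Z(2T_i)^\lambda.\tag{5.2}$$

Fix $i<p$, and write $W=W_{i+1}$ and $v=v_{T_i}$, so that $W_i=W+\mathbb Rv$. Let $v^\perp$ be the component of $v$ orthogonal to $W$. Then

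$$\det W_i\le|v^\perp|\det W,\qquad\|c\|_{W_i}\le\|c\|_W+\frac{|c\cdot v|+\|c\|_W|v|}{|v^\perp|}.$$

Multiplying these inequalities gives

$$H(W_i)\le H(W)\Big(2|v|+\frac{|c\cdot v|}{\|c\|_W}\Big).$$

By equations 5.1 and 5.2, both terms in the parentheses are $O(ZT_i^{\lambda-1})$. Hence

$$y_{i+1}\lesssim ZT_i^{\lambda-1}y_i.\tag{5.3}$$

If $\lambda\ge1$, we use $T_i\le X$ and iterate equation 5.3. This gives $X\lesssim Z^qX^{(\lambda-1)(q-1)}$, which together with $Z\ge1$ is the assertion.

If $\lambda\le1$, we raise the last inequality of equation 5.2 to the power $1-\lambda$, raise equation 5.3 to the power $\lambda$, and multiply. The factors $T_i$ cancel, and we are left with $y_{i+1}\lesssim Zy_i^\lambda$. Iteration gives $X\lesssim Z^{1+\lambda+\dots+\lambda^{q-1}}$. ∎

**Proof of the Lower Bound in Theorem 2.** For $s\le(m+1)/2$ the bound follows from theorem 1, so let $\beta>0$. Fix an integer $P\ge3$, on which constants may now depend. Put $N=\varepsilon^{-1/s}$ and $N_i=N^{i/P}$ for $1\le i<P$.

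Choose cubes $D_1,\dots,D_{P-1}\subset D$ whose doubles are disjoint. For each $i$, use affine coordinates $(x,t)$ in which $D_i=[-1,1]^m$, and let

$$h=bN_i^{-s}\cos\big(N_i(t-|x|^2/2)\big)\quad\text{on }D_i.$$

Extend $h$ by means of fixed smooth cutoffs on the doubled cubes. If the constant $0<b\le1$ is small enough, then $h\in\mathcal H^s$ for all small $\varepsilon$.

Suppose that an unsaturated circuit with $n$ sums reads at most $q$ outputs and approximates $h$ within $\varepsilon$. Since $\kappa_q<2$, we may assume $n\le\varepsilon^{-2}$. Let $c'\in\mathbb R^q$ list the weights of the outputs that are read, divided by $k$. Because the circuit is unsaturated, its output is a constant plus a sum of at most $qn$ indicators of halfspaces, each weighted by a coordinate of $c'$.

For small $\varepsilon$, theorem 3 applies on each $D_i$, with frequency $N_i$, amplitude $bN_i^{-s}$, $\gamma=1/P$, and $B=3sP$. It yields a nonzero vector $v^i\in\mathbb Z^q$ with

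$$\frac{b\,N^{-1/P}N_i^{-\beta}}{qn}\,|v^i|\le|c'\cdot v^i|\le\varepsilon N^{1/P}N_i^{-\alpha}.$$

Let $X$ be the largest power of two not exceeding $N_{P-1}^\alpha$. For any real $T\in[1,X]$, take the least $i\ge1$ with $N_i^\alpha\ge T$. Then $N_i^\beta\le T^\lambda N^{\beta/P}$. Hence $v_T=v^i$ satisfies equation 5.1 with

$$c=\frac{c'}{\varepsilon N^{1/P}},\qquad Z=\frac{qn\varepsilon}b\,N^{(2+\beta)/P}.$$

Lemma 4 now gives

$$n\gtrsim\varepsilon^{-1}N^{\alpha e_q(\lambda)-(2+\alpha+\beta)/P}.$$

Since $P$ is arbitrary, the theorem follows. ∎

**Proof of Corollary 1.** The construction in case 2 of section 3 works for every $\lambda>0$. Rounding its weights down to powers of two changes only the constants. This gives the upper bound.

For the lower bound, keep $c$, $X$, and $Z$ from the preceding proof, and fix $T\in[1,X]$. The coordinates with $|c_l|>2/T$ contribute to $c\cdot v_T$ an integer multiple of the smallest such $|c_l|$. Their contribution is thus zero or exceeds $2/T$ in modulus. In either case, the other coordinates contribute at least $|c\cdot v_T|$ in modulus. By equation 5.1, some index $l$ therefore satisfies

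$$T\le2/|c_l|\lesssim ZT^\lambda.$$

Start with $T=1$, and repeat with $T=4/|c_l|$ as long as this number is at most $X$. Each round finds a new index, so there are at most $q$ rounds. Thus $X\lesssim Z^{1+\lambda+\dots+\lambda^{q-1}}$, which gives the stated exponent.

Finally, for $\lambda>1$ and $q\ge2$,

$$\big(q-(q-1)\lambda\big)(1+\lambda+\dots+\lambda^{q-1})=q+\sum_{i=1}^{q-1}(\lambda^i-\lambda^q)<q.$$

Hence this exponent exceeds $\kappa_q$. ∎

## 6 Conclusions

The outputs that the universal approximator of Maass (2000) leaves unused have considerable power. If a linear unit reads all of them, one soft winner-take-all gate comes within logarithmic factors of the limits set by the number of its parameters and the number of its pairwise comparisons. For Hölder smoothness $s\ge2m$, it needs only about the square root of the number of gates that a layered threshold circuit requires.

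For a fixed number of unsaturated outputs, a further limit appears. High frequencies of the target require small steps, low frequencies require a large total height, and all steps must be integer combinations of the same few readout weights. Theorem 3 turns this conflict into a problem of Diophantine approximation, and lemma 4 solves that problem with the exponent attained by our constructions.

The lower bound of theorem 2 is sharp up to a factor $\varepsilon^{o(1)}$, and its proof uses the assumption that the outputs do not saturate. Saturation acts as a second nonlinear layer. Whether it can lower the exponent for a fixed number of outputs remains open.
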